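\documentclass[oneside,english]{amsart}
\usepackage{times}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\sss}{\mathfrak{s}}
\newcommand{\LLL}{\mathfrak{L}}
\newcommand{\Vel}{\operatorname{Vel}}
\newcommand{\Gr}{\operatorname{Gr}}
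\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Alg}{\operatorname{Alg}}
\newcommand{\gK}{g_{\mathrm{KFAC}}}

\title{M\"obius-Invariant K-FAC and the Limits of Exact Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kronecker-Factored Approximate Curvature (K-FAC) update is exactly invariant to affine changes of basis in each layer of a network. We determine how far this can be extended. We give a closed-form correction, with constant-factor overhead, which makes K-FAC exactly invariant at every learning rate to all matrix M\"obius reparameterizations $W\mapsto(RW+B)(CW+D)^{-1}$, including inversion and the Cayley transform. When the weight matrices have at least two rows and two columns, this is optimal in two senses. A Kronecker-factored metric with the affine invariances has no invariance outside the M\"obius group, even to first order. And if one further smooth reparameterization is added to the group, then every exactly invariant algorithm which makes finitely many derivative queries leaves some layer untrained, even if it has access to the exact Fisher matrix. For a single layer, we show that exact invariance has just two maximal extensions, the M\"obius group and the projective group.
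\end{abstract}

\maketitle

\section{introduction}

One neural network can be written in many coordinate systems, and an optimizer may succeed in one of them and diverge in another. Natural gradient descent \cite{Amari} removes this dependence when the steps are infinitesimal. With a finite learning rate, a nonlinear change of coordinates alters the update at second order \cite{Martens,Oostrum}. Following geodesics would restore exact invariance, but requires solving a differential equation. Song, Song and Ermon \cite{Song} approximate the solution and gain one order of accuracy.

Scalable methods settle for a smaller group of reparameterizations. Ollivier \cite{Ollivier} obtained invariance to affine maps of individual activations, and Kronecker-Factored Approximate Curvature (K-FAC) \cite{KFAC,KFC} is invariant to affine maps of entire layers. Luk and Grosse \cite{LG} explained this by constructing a \emph{K-FAC metric} on a space of affine maps. They describe the outcome as a trade: by restricting to affine reparameterizations, one gets invariance which is exact at every learning rate. It is natural to ask whether this is the best trade available.

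We show that it is not, and find one which cannot be improved. The starting point is to identify a layer with the \emph{graph} of its weight matrix. A change of basis which mixes the inputs of the layer with its outputs then acts by a M\"obius map,
\[
W\mapsto(RW+B)(CW+D)^{-1}.
\]
The K-FAC metric turns out to respect all of these maps, although the K-FAC step $W\leftarrow W+\Delta$ does not. For an $m\times n$ layer, we replace that step with
\[
W\leftarrow W+\Delta(I+\Upsilon\Delta)^{-1},\qquad
\Upsilon=\frac{(\nabla_W\log\det\gK)^\top}{2(m+n)}.
\]
This update is exactly M\"obius invariant (Theorem~\ref{thm:step}), and one additional reverse-mode differentiation yields $\Upsilon$ for all layers.

We then prove matching lower bounds for layers with $m,n\ge2$. First, no choice of Kronecker factors has the affine invariances together with an invariance outside the M\"obius group (Theorem~\ref{thm:kron}). Second, giving up scalability does not help. Add any one map to the M\"obius group, for instance the exchange of two adjacent entries of a weight matrix. Then an exactly invariant algorithm can never change the weights of a certain layer (Theorem~\ref{thm:max}). This holds for algorithms with unlimited computation which adaptively query derivatives of any order at any finite number of points. Third, for one layer, the only other way to extend the affine invariances is within the projective group of the vectorized weights, which is incompatible with Kronecker factors (Theorem~\ref{thm:two}). Finally, it is impossible to avoid derivatives beyond those used by K-FAC (Proposition~\ref{prop:deriv}).

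Several earlier works are closely related. Davidon \cite{Davidon} designed optimizers for vector variables which are invariant under collinear, that is, projective, scalings. Schiff and Shnider \cite{SS} integrate Riccati equations by M\"obius maps of a Grassmannian. Our correction applies two ideas from geometry: normalizing a group action by a moving frame \cite{FO}, and using a volume form to select a connection for a Grassmannian structure \cite{BE,CS}. Kristiadi, Dangel and Hennig \cite{KDH} point out that any preconditioner gives an invariant flow if it is explicitly transported from a reference parameterization. Our update uses no reference parameterization.

On the negative side, Munthe-Kaas and Verdier \cite{MKV} remark that a numerical integrator cannot be expected to commute with \emph{all} diffeomorphisms, and Kim \cite{Kim} rules out rescaling invariance for the standard block-local first-order optimizers. The nearest precedent for Theorem~\ref{thm:max} is algebraic. Building on Kobayashi and Nagano \cite{KN}, Boniver and Mathonet \cite{BM} proved that the infinitesimal M\"obius maps of one matrix form a maximal Lie algebra of polynomial vector fields. Our theorem concerns algorithms, starts from a single smooth map, and allows that map to couple different layers.

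\subsection{Organization of the paper.}~\mbox{}

Section~\ref{sec:background} recalls K-FAC and the algebra of M\"obius maps. Section~\ref{sec:upper} constructs the invariant update for multilayer perceptrons (MLPs), and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:sharing} treats convolutional and recurrent networks. The appendix proves a rigidity lemma of classical type in the form we need.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|}
\hline
 & Coordinate-independent & In a basis & After a change of basis\\
\hline
weights of a layer & $\omega\in\Gr_n(\SSS)$ & $W$ & $(RW+B)Q^{-1}$\\
state of the layer & element of $\omega$ & $a$ & $Qa$\\
backpropagated derivative & element of $(\SSS/\omega)^*$ & $\delta$ & $P^{-\top}\delta$\\
tangent vector & element of $\Hom(\omega,\SSS/\omega)$ & $\Delta$ & $P\Delta Q^{-1}$\\
correction & & $\Upsilon$ & $(Q\Upsilon+C)P^{-1}$\\
\hline
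\end{tabular}
\medskip
\caption{Notation for one layer. The matrices $P$ and $Q$ are defined in Eqn.~\ref{eq:PQ}.}
\end{table}

\section{background}\label{sec:background}

\subsection{Algorithmic background}~\mbox{}

\subsubsection{Natural gradient descent}~\mbox{}

The parameters of a network with $L$ layers form a point $w=(W_1,\dots,W_L)$ of
\[
V=V_1\oplus\dots\oplus V_L,\qquad V_i=\RR^{m_i\times n_i},
\]
where biases, if present, occupy one column of $W_i$. A \emph{problem} $\Pi=(\Omega,h,g)$ consists of an open set $\Omega\subset V$, a smooth objective $h$ on $\Omega$, and a smooth positive definite metric $g$ on $\Omega$. We identify $g$ with its matrix. For a learning rate $\epsilon>0$, natural gradient descent adds to $w$ the vector
\begin{equation}\label{eq:Delta}
(\Delta_1,\dots,\Delta_L)=-\epsilon\, g(w)^{-1}\nabla h(w).
\end{equation}

A \emph{reparameterization} is a smooth diffeomorphism $\varphi$ between open subsets of $V$, and $J_\varphi$ denotes its Jacobian. The reparameterized problem $\varphi_*\Pi$ has objective $h(x)$ and metric $J_\varphi(x)^{-\top}g(x)J_\varphi(x)^{-1}$ at the point $\varphi(x)$. Thus the vector in Eqn.~\ref{eq:Delta} gets multiplied by $J_\varphi(w)$. We compose reparameterizations on the set where the composition makes sense. The family \emph{generated} by some reparameterizations consists of all finite compositions of them and their inverses, and we loosely call such a family a group.

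\subsubsection{K-FAC and its affine invariance}~\mbox{}

Layer $i$ of an MLP computes $z_i=W_ia_i$ from its input $a_i$. Let $\delta_i$ be the derivative of the negative log-likelihood with respect to $z_i$. The K-FAC metric is
\begin{equation}\label{eq:kfac}
\gK(\Delta,\Delta)=\sum_{i=1}^L\tr(\Delta_i^\top G_i\Delta_iA_i),\qquad
A_i=\EE[a_ia_i^\top],\quad G_i=\EE[\delta_i\delta_i^\top].
\end{equation}
Its matrix is block diagonal with blocks $A_i\otimes G_i$. The expectations may be exact, or may be averages over a minibatch with sampled labels which are then held fixed. As in \cite{LG}, the activation functions are smooth, the factors are assumed positive definite, and there is no damping. Any metric of this shape, with arbitrary positive definite factors depending on $w$, will be called a \emph{Kronecker metric}.

Let $\HH$ be the group of maps $W_i\mapsto P_iW_iQ_i^{-1}+B_i$, where $P_i,Q_i,B_i$ are constant and $P_i,Q_i$ are invertible. It contains the changes of affine basis considered in \cite{KFAC,LG}. Since these maps are affine, they commute exactly with the step $w\leftarrow w+\Delta$, as in \cite[Theorem 3.1]{LG}. By \emph{the affine invariances} we mean invariance under $\HH$.

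\subsection{Mathematical background}~\mbox{}

\subsubsection{Grassmannians and M\"obius maps}~\mbox{}

Let $\SSS$ be a vector space of dimension $m+n$, and let $\Gr_n(\SSS)$ be the manifold of its $n$-dimensional subspaces. The tangent space at $\omega$ is canonically $\Hom(\omega,\SSS/\omega)$. A basis writes elements of $\SSS$ as pairs $(z,a)\in\RR^m\times\RR^n$, and gives a chart in which $W$ represents the subspace $\{z=Wa\}$. An invertible change of basis
\[
\begin{bmatrix}z'\\a'\end{bmatrix}=M\begin{bmatrix}z\\a\end{bmatrix},\qquad
M=\begin{bmatrix}R&B\\C&D\end{bmatrix},
\]
changes the chart by the \emph{fractional map} $W'=(RW+B)(CW+D)^{-1}$. Put
\begin{equation}\label{eq:PQ}
Q=CW+D,\qquad P=R-W'C.
\end{equation}

\begin{Lemma}\label{lem:frac}
Suppose $Q$ is invertible. Then $P$ is invertible, and for all $(z,a)$,
\begin{equation}\label{eq:residual}
z'-W'a'=P(z-Wa),\qquad a'=Qa+C(z-Wa).
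\end{equation}
The Jacobian of $W\mapsto W'$ is $\Delta\mapsto P\Delta Q^{-1}$, and its determinant is $(\det M)^n(\det Q)^{-(m+n)}$.
\end{Lemma}

\begin{proof}
Since $RW+B=W'Q$,
\[
\begin{bmatrix}I&-W'\\0&I\end{bmatrix}M\begin{bmatrix}I&W\\0&I\end{bmatrix}
=\begin{bmatrix}P&0\\C&Q\end{bmatrix}.
\]
This gives Eqn.~\ref{eq:residual} and $\det P\det Q=\det M$. Setting $z=(W+\Delta)a$ in Eqn.~\ref{eq:residual} shows that $W+\Delta$ is sent to $W'+P\Delta(Q+C\Delta)^{-1}$. The Jacobian is therefore as stated, and its determinant is $(\det P)^n(\det Q)^{-m}$.
\end{proof}

A \emph{relabeling} is a linear automorphism of $V$ which permutes the layers and transposes some of them, insofar as their shapes allow this. The \emph{M\"obius group} $\MM$ is generated by the relabelings and the fractional maps of individual layers. It contains $\HH$, which is the case $C=0$. A reparameterization is \emph{locally M\"obius} if it agrees with a member of $\MM$ near each point of its domain.

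\subsubsection{Vector fields and jets}~\mbox{}

A vector field is a smooth map into $V$. In particular, elements of $V$ are constant fields and elements of $\End(V)$ are linear fields. The Lie bracket is $[X,Y]=J_YX-J_XY$, and the pullback of $Y$ by a reparameterization is $\varphi^*Y=J_\varphi^{-1}(Y\circ\varphi)$. The \emph{$r$-jet} of a map at a point is the list of its derivatives of orders $0,\dots,r$ there.

\section{m\"obius-invariant k-fac}\label{sec:upper}

\subsection{The K-FAC metric on a Grassmannian}~\mbox{}

Regard the pair $(z,a)$ belonging to a layer as an element of $\SSS$, and the weights as the constraint that this element lie in $\omega$. In another basis, the constraint reads $z'=W'a'$. The \emph{transformed network} has weights $W'$ and obtains $z$ from $a$ by solving this linear equation. By Eqn.~\ref{eq:residual}, it computes the same function as the original network.

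\begin{Example}
For a square layer, $W'=W-I$ introduces a residual connection, and $W'=W^{-1}$ exchanges the roles of input and output. The map $W'=W(I+CW)^{-1}$ gives the feedback layer $z=W'(a+Cz)$. The map $W'=(I-W)(I+W)^{-1}$ is the Cayley transform. Of these four, only the first is affine.
\end{Example}

To run K-FAC on the transformed network, we treat $z'=W'a'$ as its layer. The input is $a'$. The backpropagated derivative $\delta'$ is the derivative of the negative log-likelihood with respect to $\eta'$, at $\eta'=0$, when the layer is perturbed to $z'=W'a'+\eta'$. For $M=I$, this is the usual definition.

\begin{Proposition}\label{prop:metric}
If $\varphi\in\MM$, the K-FAC metric of the transformed network is $\varphi_*\gK$.
\end{Proposition}

\begin{proof}
A relabeling only reorders the factors, so consider a fractional map of one layer. By Eqn.~\ref{eq:residual}, the perturbed layer computes $z=Wa+P^{-1}\eta'$. Hence $\delta'=P^{-\top}\delta$, and at $\eta'=0$ we have $a'=Qa$. The other layers are unaffected. The matrices $P$ and $Q$ depend on $W$ but not on the example, so
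\[
A'=QAQ^\top,\qquad G'=P^{-\top}GP^{-1}.
\]
For $\Delta'=P\Delta Q^{-1}$ this gives $\tr(\Delta'^\top G'\Delta'A')=\tr(\Delta^\top G\Delta A)$.
\end{proof}

Thus $\gK$ is a metric on an open subset of a product of Grassmannians. Intrinsically, the squared length of $\Delta\in\Hom(\omega,\SSS/\omega)$ is $\EE[\delta(\Delta a)^2]$, where the state $a\in\omega$ and the derivative $\delta\in(\SSS/\omega)^*$ are drawn independently.

\subsection{The M\"obius step}~\mbox{}

A Grassmannian has no affine structure, so adding a tangent vector to a point depends on the chart. We use the volume form of the metric to choose the chart. For any metric $g$, define the $n_i\times m_i$ matrices
\begin{equation}\label{eq:Ups}
\Upsilon_i=\frac{(\nabla_{W_i}\log\det g)^\top}{2(m_i+n_i)}.
\end{equation}
Here the determinant is that of the entire metric on $V$.

\begin{Lemma}\label{lem:Ups}
Under a fractional map of one layer, that layer's matrix $\Upsilon$ becomes $\Upsilon'=(Q\Upsilon+C)P^{-1}$. Those of the other layers are unchanged.
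\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:frac}, the transformed metric $g'$ satisfies
\[
\log\det g'(w')=\log\det g(w)+2(m+n)\log|\det(CW+D)|+\text{const}.
\]
The added terms do not involve the other layers. Differentiating in a direction $\Delta$ in the given layer, we obtain $\tr(\Upsilon'P\Delta Q^{-1})=\tr(\Upsilon\Delta)+\tr(Q^{-1}C\Delta)$. Since $\Delta$ is arbitrary, $Q^{-1}\Upsilon'P=\Upsilon+Q^{-1}C$.
\end{proof}

Call a chart \emph{balanced} at the current point if every $\Upsilon_i$ vanishes there. Balanced charts exist: in each layer take $R=I$, $B=-W$, $C=-\Upsilon$ and $D=I+\Upsilon W$, for which $P=I$ and $Q=I$. By Lemma~\ref{lem:Ups}, two balanced charts are related by a map with $C=0$, which lies in $\HH$. So the metric singles out an affine structure at each point, in which we may take an ordinary step. Written in the original chart, that step is the following.

\begin{Definition}
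With $\Delta_i$ and $\Upsilon_i$ as in Eqns.~\ref{eq:Delta} and~\ref{eq:Ups}, the \emph{M\"obius step} sends $w$ to $w^+$, where
\begin{equation}\label{eq:step}
W_i^+=W_i+\Delta_i(I+\Upsilon_i\Delta_i)^{-1}.
\end{equation}
When $g=\gK$, we call this \emph{M\"obius K-FAC}.
\end{Definition}

The step is defined for all but finitely many $\epsilon$. It differs from the usual step by $O(\epsilon^2)$, and so decreases $h$ for small $\epsilon$ whenever $\nabla h(w)\neq0$.

\begin{Theorem}\label{thm:step}
Let $\Pi$ be any problem, and suppose its M\"obius step sends $w$ to $w^+$. If $\varphi\in\MM$ is defined at $w$ and $w^+$, then the M\"obius step of $\varphi_*\Pi$ sends $\varphi(w)$ to $\varphi(w^+)$. In particular, M\"obius K-FAC is exactly invariant under $\MM$ at every learning rate.
\end{Theorem}

\begin{proof}
It suffices to treat the generators of $\MM$. Consider a fractional map of one layer. The subspace represented by $W^+$ is spanned by the columns of
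\[
\begin{bmatrix}Z\\X\end{bmatrix},\qquad X=I+\Upsilon\Delta,\quad Z=WX+\Delta.
\]
Let $Z',X'$ be the blocks obtained after multiplying by $M$. Using Eqn.~\ref{eq:residual}, Lemma~\ref{lem:Ups} and $\Delta'=P\Delta Q^{-1}$,
\[
Z'-W'X'=P\Delta=\Delta'Q,\qquad
X'=Q+(Q\Upsilon+C)\Delta=(I+\Upsilon'\Delta')Q.
\]
The matrix $X'=(CW^++D)X$ is invertible by hypothesis. Hence the image of $W^+$ is
\[
Z'X'^{-1}=W'+\Delta'(I+\Upsilon'\Delta')^{-1},
\]
as required. The steps in the other layers are unchanged.

A relabeling preserves $\det g$, so it permutes and transposes the $\Delta_i$ and $\Upsilon_i$ along with the $W_i$. The step commutes with transposition because $\Delta(I+\Upsilon\Delta)^{-1}=(I+\Delta\Upsilon)^{-1}\Delta$. The last assertion now follows from Proposition~\ref{prop:metric}.
\end{proof}

\subsection{Cost of the correction}~\mbox{}

\begin{Proposition}\label{prop:cost}
Suppose the factors are averages over $N$ examples, and that the forward and backward passes take $F$ operations. One step of M\"obius K-FAC takes
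\[
O\Big(F+\sum_i\big(N(m_i+n_i)^2+(m_i+n_i)^3\big)\Big)
\]
operations, the same order as a K-FAC step with freshly computed factors.
\end{Proposition}

\begin{proof}
We have $\log\det\gK=\sum_i(m_i\log\det A_i+n_i\log\det G_i)$. Let $\bar A_i,\bar G_i$ be the current factors, regarded as constants. Since $d\log\det A=\tr(A^{-1}dA)$, the gradient of $\log\det\gK$ at the current point equals that of
\[
\sum_i\big(m_i\,\EE[a_i^\top\bar A_i^{-1}a_i]+n_i\,\EE[\delta_i^\top\bar G_i^{-1}\delta_i]\big).
\]
Given the inverses, this scalar takes $O(F+N\sum_i(m_i+n_i)^2)$ operations. Reverse-mode differentiation gives its gradient in all layers at a constant multiple of that cost \cite{GW}. What remains is a bounded number of matrix products and inversions per layer.
\end{proof}

The correction can change the global behavior of the optimizer.

\begin{Example}
Fit the model $y=W^{-1}x$, with a unit Gaussian likelihood, to data $y=Tx$, where $T$ and $\EE[xx^\top]$ are invertible. In the coordinate $U=W^{-1}$, the K-FAC metric is constant and equals the Fisher metric, and the step is $\epsilon(T-U)$. By Lemmas~\ref{lem:frac} and~\ref{lem:Ups}, in the coordinate $W$ we have
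\[
\Delta=\epsilon(W-WTW),\qquad\Upsilon=-W^{-1}.
\]
Ordinary K-FAC, which here is exact natural gradient, acts on the eigenvalues of $TW$ by $\lambda\mapsto\lambda(1+\epsilon-\epsilon\lambda)$. For each $\epsilon$, it diverges as soon as some $|\lambda|>1+2/\epsilon$. In contrast, Eqn.~\ref{eq:step} with $\epsilon=1$ gives the minimizer $W^+=T^{-1}$ from every invertible $W$.
\end{Example}

\section{limits of invariance}\label{sec:lower}

Throughout this section, $m_i,n_i\ge2$ for all $i$.

\subsection{Kronecker metrics}~\mbox{}

Let $\kk\subset\End(V)$ be the Lie algebra of maps $W_i\mapsto\alpha_iW_i+W_i\beta_i$. Its exponentials lie in $\HH$. Let $\uu_j\subset\End(V_j)$ be spanned by the maps $W_j\mapsto\alpha W_j\beta$ with $\tr\alpha=\tr\beta=0$. Then
\begin{equation}\label{eq:decomp}
\End(V)=\kk\oplus\bigoplus_j\uu_j\oplus\bigoplus_{i\ne j}\Hom(V_j,V_i).
\end{equation}

\begin{Lemma}\label{lem:summand}
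Let $\sss\subset\End(V)$ be a subspace which strictly contains $\kk$ and satisfies $[\kk,\sss]\subset\sss$. Then $\sss$ contains some $\uu_j$, or some $\Hom(V_j,V_i)$ with $i\neq j$. Consequently, if $X\in\End(V)$ and $[X,\kk]\subset\kk$, then $X\in\kk$.
\end{Lemma}

\begin{proof}
Consider the action of $\bigoplus_i(\mathfrak{sl}_{m_i}\oplus\mathfrak{sl}_{n_i})\subset\kk$. The space $\uu_j$ is an outer tensor product of two adjoint representations, and $\Hom(V_j,V_i)$ is an outer tensor product of four standard or dual standard representations. All are irreducible, even over $\mathbb C$. They are pairwise nonisomorphic as $\kk$-modules: the layerwise scalings distinguish the spaces $\Hom(V_j,V_i)$ from each other and from the $\uu_j$, and only layer $j$ acts nontrivially on $\uu_j$. A submodule containing $\kk$ is therefore a sum of summands in Eqn.~\ref{eq:decomp}. For the last assertion, the submodule $\{X:[X,\kk]\subset\kk\}$ contains no summand besides $\kk$, since $\kk$ acts nontrivially on each.
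\end{proof}

An invertible $T\in\End(V)$ \emph{normalizes} $\kk$ if $T^{-1}\kk T=\kk$. The next lemma is an analogue of Liouville's theorem on conformal maps. For one matrix, results of this kind are classical \cite{Chow,KN}. A proof is in Appendix~\ref{app}.

\begin{Lemma}\label{lem:liouville}
If $J_\varphi(x)$ normalizes $\kk$ at every point $x$ of the domain of a reparameterization $\varphi$, then $\varphi$ is locally M\"obius.
\end{Lemma}

Consider any recipe which assigns a Kronecker metric to each parameterization of a model. Its natural gradient is invariant to first order, for all objectives, precisely when these metrics are pushforwards of one another. The following theorem therefore applies however the factors are chosen.

\begin{Theorem}\label{thm:kron}
Let $g$ be a Kronecker metric on a nonempty open set, and let $\varphi$ be a reparameterization. If $(\varphi\circ\eta)_*g$ is a Kronecker metric for every $\eta\in\HH$, then $\varphi$ is locally M\"obius.
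\end{Theorem}

\begin{proof}
Let $\KK$ be the set of possible values of a Kronecker metric at a point. It is the image of the symmetric elements of $\kk$ under the matrix exponential, so it is a closed connected submanifold of the positive definite cone. Fix $x$ in the domain of $\varphi$, and let $T=J_\varphi(x)$. The values $(\eta_*g)(x)$ exhaust $\KK$, so $T^{-\top}\KK T^{-1}\subset\KK$. The left side is a closed submanifold of the same dimension, and hence equals $\KK$.

Thus $T$ lies in the stabilizer of $\KK$, a closed subgroup of $GL(V)$, and normalizes its Lie algebra $\sss\supset\kk$. If $X\in\sss$, then $X+X^\top$ is tangent to $\KK$ at the identity, so it lies in $\kk$. This fails for every nonzero $X\in\Hom(V_j,V_i)$ with $i\ne j$. It also fails for the element of $\uu_j$ given by nonzero diagonal traceless $\alpha,\beta$. By Lemma~\ref{lem:summand}, $\sss=\kk$. Now apply Lemma~\ref{lem:liouville}.
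\end{proof}

\subsection{Finite algorithms}~\mbox{}

We now drop all restrictions on the metric and on computation.

\begin{Definition}
A \emph{finite algorithm} is a deterministic procedure which receives a point $w\in\Omega$ and accesses $\Pi=(\Omega,h,g)$ through queries. Each query names a point and an order $k$, which may depend on the earlier answers, and returns the $k$-jets of $h$ and $g$ at that point. A run \emph{completes} if it makes finitely many queries, all in $\Omega$, and outputs a point $\Alg(\Pi,w)\in\Omega$.

The algorithm is \emph{exactly invariant} under a family $\Gamma$ if
\[
\Alg(\gamma_*\Pi,\gamma(w))=\gamma(\Alg(\Pi,w))
\]
whenever $\gamma\in\Gamma$ is defined on $\Omega$ and both runs complete. It \emph{freezes} layer $j$ if every completed run returns $W_j$ unchanged.
\end{Definition}

This covers Newton's method, Runge--Kutta methods, geodesic corrections of any order, and any finite number of iterations of these with momentum or backtracking. Random choices such as minibatches are fixed in advance and shared between the two runs. The M\"obius step is a finite algorithm which makes one query, with $k=1$.

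Fix a family $\Gamma\supset\HH$ which is closed under composition and inversion, and a closed ball $K\subset V$. A \emph{path} on $K$ is a family $\gamma_t\in\Gamma$, for $t$ near $0$, with the following property: on some fixed neighborhood of $K$, the map $\gamma_t(x)$ is defined and smooth in $(t,x)$, and $\gamma_0(x)=x$. Its \emph{velocity} is the field $\partial_t\gamma_t|_{t=0}$ on $K$.

The first lemma is a resisting oracle argument in the tradition of \cite{NY}.

\begin{Lemma}\label{lem:glue}
Let $\Alg$ be exactly invariant under $\Gamma$, and consider a completed run on $(\Pi,w)$ with output $y$. Let $S$ consist of $w$, $y$ and the query points, and suppose $S$ lies in the interior of $K$. Let $r\ge1$ exceed the order of every query. Suppose that $w\in S_0\subset S$, and that there is a path on $K$ such that
\begin{enumerate}
\item every $\gamma_t$ has the same $r$-jet as the identity at each point of $S_0$;
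\item the velocity is nonzero at each point of $S\setminus S_0$.
\end{enumerate}
Then $y\in S_0$. If the algorithm reads only values of $h$, $\nabla h$ and $g$, one may take $r=1$.
\end{Lemma}

\begin{proof}
Let $U$ be the interior of $K$, and put $\gamma=\gamma_t$ for a sufficiently small $t\ne0$. Then $S\subset\gamma(U)$, and $\gamma(s)\in\Omega\setminus S$ for each $s\in S\setminus S_0$. Choose a smooth function $\chi:V\to[0,1]$ which equals $1$ near $\gamma(S\setminus S_0)$ and has compact support in $(\Omega\cap\gamma(\Omega\cap U))\setminus S$. Define
\[
\Pi_1=(1-\chi)\,\Pi+\chi\,\gamma_*\Pi\quad\text{on }\Omega\cap\gamma(U),\qquad
\Pi_2=(\gamma^{-1})_*\Pi_1,
\]
where the convex combination is applied to both the objective and the metric. These are problems whose domains contain $S$.

The problem $\Pi_1$ agrees with $\Pi$ near $S$. The problem $\Pi_2$ agrees with $\Pi$ near $S\setminus S_0$. Near $S_0$ it agrees with $(\gamma^{-1})_*\Pi$, which by (1) gives the same answers as $\Pi$ at the points of $S_0$. This is also true with $r=1$ if the answers consist of $h$, $\nabla h$ and $g$ alone.

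By induction on the queries, the runs on $(\Pi_1,w)$ and $(\Pi_2,w)$ both repeat the given run and output $y$. Since $\Pi_1=\gamma_*\Pi_2$ and $\gamma(w)=w$, invariance gives $\gamma(y)=y$. Hence $y\in S_0$.
\end{proof}

\subsection{Constructing paths}~\mbox{}

Let $\Vel_K$ be the set of velocities of paths on $K$. Paths can be composed and their time can be rescaled, so $\Vel_K$ is a vector space. Let $\LLL_K$ be its closure under uniform convergence of each derivative on $K$. All limits below are in this sense.

\begin{Lemma}\label{lem:lie}
The space $\LLL_K$ is a Lie algebra containing the constant fields and $\kk$. If $\varphi\in\Gamma$ has the Taylor expansion
\[
\varphi(p+x)=\varphi(p)+T(x+q(x))+O(|x|^3)
\]
at some point $p$, with $T$ linear and $q$ homogeneous quadratic, then $\LLL_K$ contains $T^{-1}\kk T$ and $q$.
\end{Lemma}

\begin{proof}
Let $\gamma_t,\eta_t$ be paths with velocities $X,Y$. For small fixed $t$, the family $s\mapsto\gamma_t^{-1}\circ\eta_s\circ\gamma_t$ is a path with velocity $\gamma_t^*Y$. As $t\to0$, we have $(\gamma_t^*Y-Y)/t\to[X,Y]$. Since the bracket is continuous, $\LLL_K$ is a Lie algebra. Paths in $\HH$ supply the constant fields and $\kk$.

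The map $\varphi_\lambda(x)=\lambda(\varphi(p+x/\lambda)-\varphi(p))$ belongs to $\Gamma$. For large $\lambda$, it is defined near $K$ and equals $T(x+q(x)/\lambda)+O(\lambda^{-2})$ there. For $X\in\kk$, the path $\varphi_\lambda^{-1}\circ e^{tX}\circ\varphi_\lambda$ has velocity $\varphi_\lambda^*X$, which tends to $T^{-1}XT$ as $\lambda\to\infty$. For the field $E(x)=x$ in $\kk$, the identity $J_q(x)x=2q(x)$ gives $\varphi_\lambda^*E=E-q/\lambda+O(\lambda^{-2})$. So $\lambda(E-\varphi_\lambda^*E)\to q$.
\end{proof}

We have not assumed that algorithms are continuous, so invariance need not pass to limits of reparameterizations. The next lemma produces members of $\Gamma$ which meet the jet conditions exactly. Its rank argument is modeled on the orbit theorem \cite{Sussmann}.

\begin{Lemma}\label{lem:exact}
Let $S_0\subset S$ be finite subsets of the interior of $K$. Suppose $X\in\LLL_K$ has zero $r$-jet at each point of $S_0$ and is nonzero at each point of $S\setminus S_0$. Then some path satisfies (1) and (2) of Lemma~\ref{lem:glue}.
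\end{Lemma}

\begin{proof}
Taking $r$-jets on $S$ is a continuous linear map to a finite-dimensional space. The images of $\Vel_K$ and $\LLL_K$ therefore coincide, and we may assume $X\in\Vel_K$.

Write $\pi$ for the operation of taking $r$-jets on $S_0$. Put $X_0=X$, and choose $X_1,\dots,X_d\in\Vel_K$ whose images form a basis of $\pi(\Vel_K)$. Let $\gamma^b_t$ be a path with velocity $X_b$. For small $u\in\RR^{d+1}$, define
\[
F_u=\gamma^0_{u_0}\circ\dots\circ\gamma^d_{u_d}\in\Gamma,\qquad\Theta(u)=\pi(F_u).
\]
At $u=0$, the derivative of $\Theta$ has rank $d$, and its kernel is the $u_0$-axis.

We claim that the rank is at most $d$ for all small $u$. For $v\in\RR^{d+1}$, the family $t\mapsto F_u^{-1}\circ F_{u+tv}$ is a path. Its velocity $Y_v=J_{F_u}^{-1}\partial_vF_u$ depends linearly on $v$. Since $\pi(\Vel_K)$ has dimension $d$, there is $v\neq0$ with $\pi(Y_v)=0$. The product rule then gives $\partial_v\Theta(u)=\pi(J_{F_u}Y_v)=0$, proving the claim.

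Thus $\Theta$ has constant rank $d$ near $0$. Its level set through $0$ is locally a smooth curve $u(t)$ with $u(0)=0$ and $u'(0)=(1,0,\dots,0)$. The path $\gamma_t=F_{u(t)}$ satisfies (1) and has velocity $X$.
\end{proof}

A \emph{rank-one functional} on layer $j$ is a map $\ell(w)=u^\top W_jv$, where $u$ and $v$ are nonzero vectors.

\begin{Proposition}\label{prop:freeze}
Suppose that for every closed ball $K$ and every rank-one functional $\ell$ on layer $j$, there are a nonzero $e\in V$ and a field $Y$ with
\begin{equation}\label{eq:shear}
\ell e\in\LLL_K,\qquad Y\in\LLL_K,\qquad\ell\circ Y=\ell^2,\qquad J_Ye=0.
\end{equation}
Then every finite algorithm which is exactly invariant under $\Gamma$ freezes layer $j$.
\end{Proposition}

\begin{proof}
Eqn.~\ref{eq:shear} gives $[Y,\ell^ke]=k\ell^{k+1}e$ for $k\geq1$. Together with $e\in\LLL_K$, this shows that $f(\ell)e\in\LLL_K$ for every polynomial $f$.

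Given a completed run, take $S$, $K$ and $r$ as in Lemma~\ref{lem:glue}. Let $S_0$ be the set of points of $S$ whose $j$-th layer equals that of $w$. For generic $u$ and $v$, we have $\ell(s)\ne\ell(w)$ for all of the finitely many $s\in S\setminus S_0$. The field
\[
X=(\ell-\ell(w))^{r+1}e
\]
then satisfies the hypotheses of Lemma~\ref{lem:exact}. By Lemma~\ref{lem:glue}, the output lies in $S_0$.
\end{proof}

\subsection{Maximality of the M\"obius group}~\mbox{}

\begin{Theorem}\label{thm:max}
Let $\varphi$ be any reparameterization which is not locally M\"obius, and let $\Gamma$ be generated by $\MM$ and $\varphi$. There is a layer $j$ which is frozen by every finite algorithm that is exactly invariant under $\Gamma$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:liouville}, some Jacobian $T$ of $\varphi$ does not normalize $\kk$. Let $\sss$ be the Lie algebra generated by $\kk$ and $T^{-1}\kk T$. It strictly contains $\kk$, and by Lemma~\ref{lem:lie} it lies in $\LLL_K$ for every $K$. By Lemma~\ref{lem:summand}, there is a $j$ for which $\sss$ contains $\uu_j$ or some $\Hom(V_j,V_i)$ with $i\ne j$.

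We verify Eqn.~\ref{eq:shear} for $\ell(w)=u^\top W_jv$. Let $Y(w)=W_jvu^\top W_j\in V_j$. This is the velocity of the path $W_j\mapsto W_j(I-tvu^\top W_j)^{-1}$ in $\MM$, and $\ell\circ Y=\ell^2$.

If $\sss\supset\Hom(V_j,V_i)$, take any nonzero $e\in V_i$. Then $\ell e\in\sss$, and $J_Ye=0$ because $Y$ does not depend on $W_i$.

If $\sss\supset\uu_j$, choose nonzero vectors $b\perp u$ and $c\perp v$, and take $e=bc^\top\in V_j$. The field $\ell e$ is $W_j\mapsto(bu^\top)W_j(vc^\top)$, which lies in $\uu_j$. Also $J_Ye=evu^\top W_j+W_jvu^\top e=0$.

In both cases Proposition~\ref{prop:freeze} applies.
\end{proof}

\begin{Example}
The Jacobian of a M\"obius map permutes the spaces $V_i$ and preserves the rank of matrices. So Theorem~\ref{thm:max} applies to exchanging two entries in one row of a weight matrix, to applying $\sinh$ entrywise, and to scaling one layer by a nonconstant positive function of another. Exact natural gradient is exactly invariant to the first of these, since it is linear. Each of the two kinds of invariance can thus be had separately, but no finite algorithm which trains all layers is invariant under the group they generate.
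\end{Example}

For one layer, we can drop the assumption of M\"obius invariance. Call a map \emph{projective} if it is a fractional map of $\operatorname{vec}(W)$, regarded as an $mn\times1$ matrix. We use two standard facts about a real vector space $V$ of dimension at least two.
\begin{itemize}
\item A continuous injection from an open ball of $V$ into $V$ which maps segments into lines is the restriction of a projective map \cite{Shiffman}.
\item Under brackets with $\End(V)$, the homogeneous quadratic fields form a direct sum of two nonisomorphic irreducible modules: the fields $f(x)x$ with $f$ linear, and the divergence-free fields \cite[\S15.3]{FH}.
\end{itemize}

\begin{Theorem}\label{thm:two}
Let $L=1$, and let $\Gamma\supset\HH$ be closed under composition and inversion. Suppose some finite algorithm is exactly invariant under $\Gamma$ and does not freeze the layer. Then either every member of $\Gamma$ is locally M\"obius, or every member of $\Gamma$ is locally projective. Both the M\"obius group and the projective group admit such an algorithm.
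\end{Theorem}

\begin{proof}
The last assertion is Theorem~\ref{thm:step} for the shapes $m\times n$ and $mn\times1$.

Suppose $\Gamma$ contains a map which is not locally M\"obius, and a map $\psi$ which is not locally projective. By Lemmas~\ref{lem:liouville}, \ref{lem:lie} and~\ref{lem:summand}, the first map forces $\LLL_K\supset\kk\oplus\uu_1=\End(V)$ for every $K$.

Let $q_p$ be the quadratic field of Lemma~\ref{lem:lie} for $\psi$ at $p$. If $q_p(x)\in\RR x$ for all $p$ and $x$, then every curve $t\mapsto\psi(p+tx)$ with $x\ne0$ has acceleration parallel to its nonzero velocity. So $\psi$ maps segments into lines and is locally projective, contrary to assumption. Hence some $q_p\in\LLL_K$ is not of the form $f(x)x$. It follows that $\LLL_K$ contains all divergence-free quadratic fields.

Given $\ell$, choose a basis $e_1,\dots,e_{mn}$ of $V$ whose first coordinate function is $x_1=\ell$. The field $Y=x_1^2e_1-2x_1x_3e_3$ is divergence-free, and Eqn.~\ref{eq:shear} holds with $e=e_2$. By Proposition~\ref{prop:freeze} the layer is frozen, a contradiction.
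\end{proof}

By Theorem~\ref{thm:kron}, only the first of these two groups is compatible with Kronecker metrics. Our last lower bound shows that the derivative in Eqn.~\ref{eq:Ups} cannot be replaced by extra evaluations of the quantities which K-FAC already uses.

\begin{Proposition}\label{prop:deriv}
A finite algorithm which reads only values of $h$, $\nabla h$ and $g$, and which is exactly invariant under $\MM$, freezes every layer.
\end{Proposition}

\begin{proof}
Given a completed run from $w$, apply Lemma~\ref{lem:glue} with $r=1$, $S_0=\{w\}$, and the path
\[
W_i+Z_i\mapsto W_i+Z_i(I-tC_iZ_i)^{-1},\qquad i=1,\dots,L.
\]
Each of these maps has the $1$-jet of the identity at $w$. At a point $w+Z\ne w$, the velocity $(Z_iC_iZ_i)_i$ is a linear function of $(C_i)_i$ which is nonzero for $C_i=Z_i^\top$. A generic choice of $(C_i)_i$ therefore makes it nonzero on all of $S\setminus\{w\}$.
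\end{proof}

\begin{Remark}
These bounds persist if invariance is required only when $g$ is the Fisher metric of a model and $h$ is its loss. In the proof of Lemma~\ref{lem:glue}, put $\rho=(1-\chi)\operatorname{id}+\chi\gamma^{-1}$. This takes values in $\Omega$ if $t$ is small and $\chi$ is supported close to $\gamma(S\setminus S_0)$. Let $\Pi_1$ be the pullback of $\Pi$ by $\rho$, restricted to the open set where $J_\rho$ is invertible. Near $S\cup\gamma(S)$ this is the same problem as before, so the proof is unchanged. Now $\Pi_1$ and $\Pi_2$ both describe the original model, with its weights computed by a smooth function of the parameters, and each carries its own Fisher metric.
\end{Remark}

\section{m\"obius-invariant k-fac for convolutional and recurrent networks}\label{sec:sharing}

A layer with shared weights computes $z_t=Wa_t$ for each $t$ in a finite set $\mathcal T$. In a convolution layer, $t$ is a spatial location and $a_t$ is the patch around it. In a recurrent layer, $t$ is a time step and $a_t$ is the preceding hidden state. Let $\delta_t$ be the derivative with respect to $z_t$. The K-FAC blocks for these layers \cite{KFC,RNN}, in the form treated in \cite{LG}, are
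\begin{equation}\label{eq:shared}
|\mathcal T|\;\EE[a_ta_t^\top]\otimes\EE[\delta_t\delta_t^\top],
\end{equation}
where the expectations also average over $t$. The transformed layer applies the same change of basis $M$ to every pair $(z_t,a_t)$.

\begin{Corollary}
With the blocks in Eqn.~\ref{eq:shared}, M\"obius K-FAC is exactly invariant under $\MM$ for smooth convolutional and recurrent networks.
\end{Corollary}

\begin{proof}
Perturb the equation $z_t'=W'a_t'$ at a single $t$. As in Proposition~\ref{prop:metric}, Eqn.~\ref{eq:residual} gives $a_t'=Qa_t$ and $\delta_t'=P^{-\top}\delta_t$. Since $P$ and $Q$ do not depend on $t$, the factors again become $QAQ^\top$ and $P^{-\top}GP^{-1}$. The metric of the transformed network is therefore the pushforward of the original metric, and Theorem~\ref{thm:step} applies.
\end{proof}

Proposition~\ref{prop:cost} holds with $N$ counting the pairs $(a_t,\delta_t)$ in each layer. The results of Section~\ref{sec:lower} depend only on the shapes of the weight matrices, so they apply to these architectures as stated.

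\begin{thebibliography}{99}

\bibitem{Amari} S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10:251--276, 1998.

\bibitem{BE} T.~N. Bailey and M.~G. Eastwood. Complex paraconformal manifolds: their differential geometry and twistor theory. \emph{Forum Math.}, 3:61--103, 1991.

\bibitem{BM} F.~Boniver and P.~Mathonet. Maximal subalgebras of vector fields for equivariant quantizations. \emph{J. Math. Phys.}, 42, 2001. arXiv:math/0009239.

\bibitem{CS} A.~\v{C}ap and J.~Slov\'ak. Weyl structures for parabolic geometries. \emph{Math. Scand.}, 93:53--90, 2003.

\bibitem{Chow} W.-L. Chow. On the geometry of algebraic homogeneous spaces. \emph{Ann. of Math.}, 50:32--67, 1949.

\bibitem{Davidon} W.~C. Davidon. Conic approximations and collinear scalings for optimizers. \emph{SIAM J. Numer. Anal.}, 17:268--281, 1980.

\bibitem{FO} M.~Fels and P.~J. Olver. Moving coframes II: Regularization and theoretical foundations. \emph{Acta Appl. Math.}, 55:127--208, 1999.

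\bibitem{FH} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{GW} A.~Griewank and A.~Walther. \emph{Evaluating Derivatives}. SIAM, second edition, 2008.

\bibitem{KFC} R.~Grosse and J.~Martens. A Kronecker-factored approximate Fisher matrix for convolution layers. In \emph{ICML}, 2016.

\bibitem{Kim} B.~J. Kim. Same function, different trajectory: No standard optimizer is equivariant to transformer reparameterization. arXiv:2610.18085, 2026.

\bibitem{KN} S.~Kobayashi and T.~Nagano. On filtered Lie algebras and geometric structures I. \emph{J. Math. Mech.}, 13:875--907, 1964.

\bibitem{KDH} A.~Kristiadi, F.~Dangel, and P.~Hennig. The geometry of neural nets' parameter spaces under reparametrization. In \emph{NeurIPS}, 2023.

\bibitem{LG} K.~Luk and R.~Grosse. A coordinate-free construction of scalable natural gradient. arXiv:1808.10340, 2018.

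\bibitem{Martens} J.~Martens. New insights and perspectives on the natural gradient method. arXiv:1412.1193, 2014.

\bibitem{RNN} J.~Martens, J.~Ba, and M.~Johnson. Kronecker-factored curvature approximations for recurrent neural networks. In \emph{ICLR}, 2018.

\bibitem{KFAC} J.~Martens and R.~Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. In \emph{ICML}, 2015.

\bibitem{MKV} H.~Munthe-Kaas and O.~Verdier. Aromatic Butcher series. \emph{Found. Comput. Math.}, 16:183--215, 2016.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Ollivier} Y.~Ollivier. Riemannian metrics for neural networks I: feedforward networks. \emph{Information and Inference}, 4:108--153, 2015.

\bibitem{Oostrum} J.~van Oostrum, J.~M\"uller, and N.~Ay. Invariance properties of the natural gradient in overparametrised systems. arXiv:2206.15273, 2022.

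\bibitem{SS} J.~Schiff and S.~Shnider. A natural approach to the numerical integration of Riccati differential equations. \emph{SIAM J. Numer. Anal.}, 36:1392--1413, 1999.

\bibitem{Shiffman} B.~Shiffman. Synthetic projective geometry and Poincar\'e's theorem on automorphisms of the ball. \emph{Enseign. Math.}, 41:201--215, 1995.

\bibitem{Song} Y.~Song, J.~Song, and S.~Ermon. Accelerating natural gradient with higher-order invariance. In \emph{ICML}, 2018.

\bibitem{Sussmann} H.~J. Sussmann. Orbits of families of vector fields and integrability of distributions. \emph{Trans. Amer. Math. Soc.}, 180:171--188, 1973.

\end{thebibliography}

\appendix

\section{appendix}\label{app}

We prove Lemma~\ref{lem:liouville}, treating linear maps first, then vector fields, and then general reparameterizations.

\subsection{Linear maps which normalize $\kk$}\label{app:linear}~\mbox{}

Suppose $T$ normalizes $\kk$. We show that $T\in\MM$. The associative algebra generated by $\kk$ is $\bigoplus_i\End(V_i)$. Its minimal invariant subspaces are the $V_i$, so $T$ permutes them. Conjugation by $T$ also permutes the simple ideals of $[\kk,\kk]$. There are two of these in each layer, the traceless left multiplications and the traceless right multiplications, and their dimensions determine the shape of the layer. After composing with a relabeling, we may therefore assume that $T$ preserves every layer and every such ideal.

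In each layer, conjugation by $T$ is then an automorphism of the associative algebra of left multiplications. It is inner by the Skolem--Noether theorem. After composing with a left multiplication, $T$ commutes with all left multiplications, and so is a right multiplication. Hence $T\in\MM$.

\subsection{Vector fields with Jacobian in $\kk$}~\mbox{}

\begin{Lemma}\label{lem:inf}
Let $X$ be a smooth field on an open ball, with $J_X\in\kk$ everywhere. Then there are constant matrices $C_i$ such that $X-(W_iC_iW_i)_i$ is affine.
\end{Lemma}

\begin{proof}
Since $J_X$ is block diagonal, each layer of $X$ depends only on the same layer of $w$, and we may assume $L=1$. Write $\partial_{ab}=\partial/\partial W_{ab}$, and put
\[
\lambda_{ab}=\partial_{ab}X_{ab},\qquad\kappa_{ab}=\tfrac12\partial_{ab}\lambda_{ab}.
\]
At each point, $J_X$ has the form $Z\mapsto\alpha Z+Z\beta$. So for $a\ne c$ and $b\ne d$,
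\begin{gather}
\partial_{cd}X_{ab}=0,\label{eq:a1}\\
\partial_{cb}X_{ab}=\partial_{cd}X_{ad},\qquad\partial_{ad}X_{ab}=\partial_{cd}X_{cb},\label{eq:a2}\\
\lambda_{ab}+\lambda_{cd}=\lambda_{ad}+\lambda_{cb}.\label{eq:a3}
\end{gather}
Apply $\partial_{ad}$ and $\partial_{cb}$, respectively, to the two identities in Eqn.~\ref{eq:a2}, and apply $\partial_{cd}$ to Eqn.~\ref{eq:a3}. Since $\partial_{cd}\lambda_{ab}=0$, we obtain
\begin{equation}\label{eq:a4}
\partial_{ad}\partial_{cb}X_{ab}=\partial_{cd}\lambda_{ad}=\partial_{cd}\lambda_{cb}=\kappa_{cd}.
\end{equation}

We claim that each $\kappa_{cd}$ is constant. By Eqns.~\ref{eq:a4} and~\ref{eq:a1},
\[
\partial_{cd}\kappa_{cd}=\partial_{ad}\partial_{cb}\partial_{cd}X_{ab}=0,\qquad
\partial_{ab}\kappa_{cd}=\tfrac12\partial_{cd}^2\partial_{ab}X_{cd}=0.
\]
If $\sigma$ and $\tau$ are distinct positions in a common row or column, Eqn.~\ref{eq:a4} says that $\partial_\sigma\lambda_\tau=\kappa_\sigma$. Thus $\partial_\sigma\kappa_\tau=\frac12\partial_\tau\kappa_\sigma=\frac14\partial_\sigma\kappa_\tau$, and this derivative vanishes too.

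The field $WCW$ has Jacobian in $\kk$ and has $\kappa_{cd}=C_{dc}$. Subtracting it, we may assume that all $\kappa_{cd}$ are zero. It remains to show that every second derivative of $X_{ab}$ vanishes. By Eqn.~\ref{eq:a1}, only variables in row $a$ or column $b$ matter. Second derivatives involving $\partial_{ab}$, and those involving one variable from the row and one from the column, vanish by Eqn.~\ref{eq:a4} and the definition of $\kappa$. For $c,c'\neq a$, choose $d\ne b$. Then $\partial_{c'b}\partial_{cb}X_{ab}=\partial_{cd}\partial_{c'b}X_{ad}=0$ by Eqns.~\ref{eq:a2} and~\ref{eq:a1}. The case of two variables from the row is symmetric.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:liouville}}~\mbox{}

After translations, it suffices to work near $0$ and to assume $\varphi(0)=0$. Let $E(x)=x$ and $Y=\varphi^*E$. The local flow of $Y$ is $x\mapsto\varphi^{-1}(e^t\varphi(x))$, whose Jacobians normalize $\kk$. Differentiating at $t=0$ gives $[J_Y(x),\kk]\subset\kk$, so $J_Y(x)\in\kk$ by Lemma~\ref{lem:summand}. Since $Y(0)=0$ and $J_Y(0)=I$, Lemma~\ref{lem:inf} shows that $Y=(W_i+W_iC_iW_i)_i$ near $0$.

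Let $\mu\in\MM$ be the map $W_i\mapsto W_i(I+C_iW_i)^{-1}$. In each layer it has $Q=I+CW$ and $P=(I+WC)^{-1}$, so
\[
P(W+WCW)Q^{-1}=W(I+CW)^{-1}.
\]
By Lemma~\ref{lem:frac}, this says that $\mu^*E=Y$. Hence $\nu=\varphi\circ\mu^{-1}$ satisfies $J_\nu(x)x=\nu(x)$ near $0$. It follows that $\nu(tx)/t$ is constant for $t\in(0,1]$. Letting $t\to0$ gives $\nu(x)=J_\nu(0)x=J_\varphi(0)x$. This linear map belongs to $\MM$ by Section~\ref{app:linear}, and $\varphi=\nu\circ\mu$ near $0$. \qed

\end{document}
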